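# Estimation of Lévy Densities When the Sampling Mechanism Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy process is observed on $[0,T]$ at times that are at most $\Delta$ apart and are selected by an unknown mechanism. We estimate its Lévy density on a compact window away from the origin. The triplet is bounded, and the density is bounded off the origin and lies in a known $\alpha$-Hölder ball near the window. If the times may depend on the path in any way, the minimax mean-square risk is of order $T^{-2\alpha/(2\alpha+1)}+\Delta^{\alpha/(\alpha+1)}$, for all $T\ge1$ and all small $\Delta$. The critical mesh is therefore $T^{-(2\alpha+2)/(2\alpha+1)}$. The lower bound rests on a coupling of two different jump diffusions whose paths meet in every time interval of length $\Delta$. For estimators that use the increments but not the time stamps, we also find the exact rates under stopping times and under deterministic times. The exponent of $\Delta$ is then $\min\{2\alpha/(\alpha+2),1\}$ and $\min\{\alpha,2\}$, respectively. One estimator, built from realized variations, attains all three rates without knowing $\Delta$ or the type of sampling.

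*AMS subject classifications:* Primary 62G05; secondary 62G20, 60G51.

*Keywords and phrases:* Lévy processes, endogenous sampling, minimax risk, critical mesh, coupling.

## 1. Introduction

### 1.1. Motivation and Earlier Work

The law of a Lévy process $X$ is specified by a drift $\gamma$, a Gaussian variance $\sigma^2$ and a Lévy measure. We take the Lévy measure to have a density $s$, and use the truncation function $x\mathbf 1_{\{|x|\le1\}}$; see [18]. If the whole path on $[0,T]$ is known, a density of smoothness $\alpha$ can be estimated away from the origin with risk of order $T^{-2\alpha/(2\alpha+1)}$.

Figueroa-López [8] asked how finely the path must be sampled to retain this rate. For a partition $\pi:0=t_0<\dots<t_N=T$, his estimators are built from the realized variations

$$\hat\beta^\pi(\varphi):=\frac1T\sum_{k=1}^N\varphi(\xi_k),\qquad \xi_k:=X_{t_k}-X_{t_{k-1}}.\tag{1.1}$$

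He showed that the rate is retained on deterministic partitions whose mesh is below a *critical mesh* $\delta_T$. In [9] he showed that $\delta_T=1/T$ suffices when $s$ is Lipschitz near the window and bounded off the origin.

Later work includes model selection [20], estimators based on compound Poisson approximation [6], and spectral methods at high and low frequency [5, 14]. Kappus [10] treats known irregular times for processes of finite variation, and notes that her upper bounds extend to random times independent of $X$. An unobserved independent clock is studied in [3]. The cost of ignoring the time stamps in parametric diffusion models is studied in [1].

Observation times often do depend on the path. A quote may be updated because the price has moved. The time of the highest price in a trading minute is not even a stopping time. Endogenous times have been studied for volatility estimation [11], and Rosenbaum and Tankov [15] treat time-changed Lévy processes sampled by one specified hitting rule. To our knowledge, the published literature contains no minimax theory for the Lévy density under an arbitrary unknown rule.

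The statistic (1.1) suggests such a theory, since it involves neither a model for the times nor the times themselves. We determine how much dependence between times and path it tolerates, and whether any other method tolerates more.

### 1.2. The Statistical Problem

Fix a window $D=[a,b]$ with $0<a<b$, a number $r\in(0,a/2]$, and $\alpha,R>0$. Put $\eta:=a/8$ and $D_0:=[a-r,b+r]$. Write $\alpha=\ell+\beta$ with $\ell$ an integer and $\beta\in(0,1]$. The $C^\alpha$ norm is the sum of the sup norms of the derivatives up to order $\ell$ and the $\beta$-Hölder constant of the $\ell$-th derivative. Let $\Theta$ be the class of Lévy processes such that

$$|\gamma|+\sigma^2+\int(1\wedge x^2)s(x)\,dx\le R,\qquad \sup_{|x|>\eta}s(x)\le R,\qquad \|s\|_{C^\alpha(D_0)}\le R.\tag{1.2}$$

No moment condition is imposed, and the jumps may have infinite variation.

A *sampling scheme* is a finite, possibly random, partition of $[0,T]$ defined on the same probability space as $X$. We always require $\max_k(t_k-t_{k-1})\le\Delta$ almost surely, and consider three nested classes.

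- $\mathcal D_\Delta$: the partition is deterministic.
- $\mathcal S_\Delta$: the $t_k$ (with $t_k=T$ for $k\geq N$) are stopping times of a filtration in which $X$ is a Lévy process.
- $\mathcal A_\Delta$: the partition is arbitrary.

An estimator is a measurable function of $(t_k,X_{t_k})_{k\le N}$. It may depend on $T$, $\Delta$, $\Theta$ and the class, but not on the particular scheme. It is *stamp-free* if it uses only the sequence $(\xi_1,\dots,\xi_N)$. We write $\|\cdot\|_D$ for the norm of $L^2(D,dx)$.

### 1.3. An Overview of the Results

Define

$$\theta_{\mathcal D}:=\min\{\alpha,2\},\qquad \theta_{\mathcal S}:=\min\Big\{\frac{2\alpha}{\alpha+2},1\Big\},\qquad \theta_{\mathcal A}:=\frac{\alpha}{\alpha+1}.$$

**Theorem 1.1.** *There are $c,C,\Delta_0>0$, depending only on $\alpha,R,D,r$, such that the following statements hold for all $T\ge1$, $0<\Delta\le\Delta_0$ and $\mathcal C\in\{\mathcal D,\mathcal S,\mathcal A\}$.*

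*(i) The stamp-free estimator $\hat s$ of Section 3.1, which depends on neither $\Delta$ nor $\mathcal C$, satisfies*
$$\sup_{X\in\Theta,\ \pi\in\mathcal C_\Delta}\ \sup_{x\in D}\mathbb E|\hat s(x)-s(x)|^2\le C\big(T^{-2\alpha/(2\alpha+1)}+\Delta^{\theta_{\mathcal C}}\big).$$

*(ii) Every stamp-free estimator $\check s$ satisfies*
$$\sup_{X\in\Theta,\ \pi\in\mathcal C_\Delta}\mathbb E\|\check s-s\|_D^2\ge c\big(T^{-2\alpha/(2\alpha+1)}+\Delta^{\theta_{\mathcal C}}\big).$$

*(iii) For $\mathcal C=\mathcal A$, the bound in (ii) holds for every estimator, including those that use the time stamps.*

Thus, under arbitrary sampling, realized variations are optimal among all methods. The second term of the risk does not vanish as $T\to\infty$. The reason is a failure of identifiability, which occurs at every mesh even though the observations are exact.

**Theorem 1.2.** *Let $X$ be a Lévy process with $\sigma>0$ and $s(x)\ge c(1+x^2)^{-M}$ for all $x\neq0$, for some $c,M>0$. For every $\Delta>0$ there is a Lévy process $X'$ with the same $\sigma$ and with $\|s'-s\|_D>0$, and there is a coupling of $X$ and $X'$, such that almost surely every closed interval of length $\Delta$ in $[0,\infty)$ contains a time $t$ with $X_t=X'_t$.*

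We note the limits of these results. The estimator uses $\alpha$ and $R$. For $\mathcal D$ and $\mathcal S$, the lower bounds concern stamp-free estimators only. Their least favorable processes are compound Poisson processes that imitate a Brownian part at scale $\sqrt\Delta$. We do not claim that the rates are sharp on smaller classes, such as processes of uniformly bounded expected variation.

### 1.4. Outline

Section 2 bounds the error of kernel versions of (1.1). Section 3 selects the bandwidth, proves Theorem 1.1(i), and discusses the critical mesh. Section 4 constructs the coupling and proves Theorems 1.1(iii) and 1.2. Section 5 completes the proof of Theorem 1.1(ii). Section 6 treats jumps with Gaussian tails. Three technical proofs are in the Appendix.

Throughout, $c$, $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ do not depend on $T$, $\Delta$, the bandwidth, the scheme, or the process in $\Theta$. We decrease $\Delta_0$ whenever necessary.

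## 2. Basic Properties of the Realized Variations

Fix $K\in C^2(\mathbb R)$, supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le\ell$. Let $K_h:=h^{-1}K(\cdot/h)$ and $s_\eta:=s\mathbf 1_{\{|x|>\eta\}}$. For $h\le r/2$, put

$$\hat s_h(x):=\hat\beta^\pi\big(K_h(x-\cdot)\big),\qquad s_h:=K_h*s_\eta .$$

Taylor's formula gives, for $x\in D$,

$$|s_h(x)-s(x)|\le R\|K\|_1h^\alpha,\qquad |s_h'(x)|\le C(1+h^{\alpha-1}).\tag{2.1}$$

Also, $K_h(x-y)=0$ whenever $x\in D$ and $|y|<a/2$.

Write $X_t=Y_t+\sum_{S_i\le t}J_i$, where $(S_i,J_i)$ are the times and sizes of the jumps larger than $\eta$ in absolute value. They form a Poisson process with intensity $dt\,s_\eta(y)dy$, independent of the Lévy process $Y$. Let $B$ be the number of sampling intervals $(t_{k-1},t_k]$ on which the increment of $Y$ is at least $a/2$ in absolute value, plus the number of $S_i$ that share their sampling interval with another $S_j$.

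**Lemma 2.1.** *For $X\in\Theta$, $0<t\le1$ and $y>0$,*
$$\mathbb E\sup_{u\le t}\big(Y_u^2+Y_u^4\big)\le Ct,\qquad \mathbb P\Big[\sup_{u\le t}|Y_u|\ge y\Big]\le Ct^{y/\eta}.\tag{2.2}$$
*For every scheme in $\mathcal A_\Delta$, we have $\mathbb EB^2\le C(T^2\Delta^2+T\Delta)$.*

The tail bound is of the kind used in [17, 8]. The proof is in the Appendix. Let $h_j:=2^{-j}r/2$ for $j\ge0$.

**Proposition 2.2.** *Let $X\in\Theta$, $\pi\in\mathcal C_\Delta$, $x\in D$ and $h=h_j\ge\sqrt\Delta$. Then*
$$\mathbb E\max_{i\le j}|\hat s_{h_i}(x)-s_{h_i}(x)|^2\le \frac{C}{Th}+C\cdot\begin{cases}\Delta/h^2,&\mathcal C=\mathcal A,\\ \Delta^2/h^4+\Delta+h^{2\alpha},&\mathcal C=\mathcal S,\\ \Delta^{\alpha\wedge2},&\mathcal C=\mathcal D.\end{cases}$$

*Proof.* We first work with a single $h\in[\sqrt\Delta,r/2]$. Note that $\Delta/(Th^3)\le1/(Th)$.

(i) *Reduction to the large jumps.* Let $e_i$ be the increment of $Y$ over the sampling interval that contains $S_i$. With sums over $S_i\le T$, define
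$$\tilde s_h(x):=\frac1T\sum_iK_h(x-J_i-e_i),\qquad s^c_h(x):=\frac1T\sum_iK_h(x-J_i).$$
An interval with exactly one large jump contributes equally to $\hat s_h$ and $\tilde s_h$. An interval with none contributes nothing unless it is counted in $B$. Hence $|\hat s_h(x)-\tilde s_h(x)|\le CB/(Th)$. Lemma 2.1 and the variance formula for Poisson sums give
$$\mathbb E|\hat s_h(x)-\tilde s_h(x)|^2+\mathbb E|s_h^c(x)-s_h(x)|^2\le C\Big(\frac{\Delta^2}{h^2}+\frac1{Th}\Big).\tag{2.3}$$

Let $\omega_t$ be the oscillation of $Y$ on $[t-\Delta,t+\Delta]\cap[0,T]$. Then $|e_i|\le\omega_{S_i}$ for every scheme, and $\mathbb E(\omega_t^2+\omega_t^4)\le C\Delta$. If $H_t(y)\ge0$ is a random function determined by $Y$, conditioning on $Y$ gives
$$\mathbb E\Big(\frac1T\sum_iH_{S_i}(x-J_i)\Big)^2\le R^2\,\mathbb E\Big(\frac1T\int_0^T\|H_t\|_1dt\Big)^2+\frac R{T^2}\int_0^T\mathbb E\|H_t\|_2^2\,dt.\tag{2.4}$$

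(ii) *Arbitrary schemes.* Take $H_t(y):=\int_{|v|\le\omega_t}|K_h'(y-v)|\,dv$. It dominates $|K_h(y-e)-K_h(y)|$ for $|e|\le\omega_t$. Moreover $\|H_t\|_1\le C\omega_t/h$ and $\|H_t\|_2\le C\omega_th^{-3/2}$. By (2.3) and (2.4),
$$\mathbb E|\hat s_h(x)-s_h(x)|^2\le C\Big(\frac1{Th}+\frac\Delta{h^2}\Big).$$
Summing this geometric bound over $h_0,\dots,h_j$ proves the first case.

(iii) *Stopping times.* Now take
$$H_t(y):=\sup_{|e|\le\omega_t}|K_h(y-e)-K_h(y)+eK_h'(y)|.$$
As in (ii), $\|H_t\|_2\le C\omega_th^{-3/2}$. Since $H_t(y)\le\omega_t\int_{|v|\le\omega_t}|K_h''(y-v)|\,dv$, we also have $\|H_t\|_1\le C\omega_t^2/h^2$. The variables $\omega_t$ and $\omega_u$ are independent when $|t-u|>2\Delta$, so
$$\mathbb E\Big(\frac1T\int_0^T\omega_t^2dt\Big)^2\le C\Delta^2+C\Delta^2/T.$$
By (2.4), $\tilde s_h(x)-s^c_h(x)$ equals $-T^{-1}\sum_ie_iK_h'(x-J_i)$ up to a term with second moment at most $C(\Delta^2/h^4+1/(Th))$.

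For $t\in(t_{k-1},t_k]$, put $U_t:=Y_{t-}-Y_{t_{k-1}}$ and $t^+:=t_k$. Also put
$$\Gamma_t:=\sum_iK_h'(x-J_i)\mathbf 1_{\{S_i<t\le S_i^+\}}.$$
Both $U$ and $\Gamma$ are predictable, because the $t_k$ are stopping times. As $Y$ does not jump at any $S_i$,
$$\frac1T\sum_ie_iK_h'(x-J_i)=\frac1T\sum_iU_{S_i}K_h'(x-J_i)+\frac1T\int_0^T\Gamma_t\,dY_t.\tag{2.5}$$

The first term on the right has compensator $Zs_h'(x)$, where $Z:=T^{-1}\int_0^TU_tdt$ and $\mathbb EZ^2\le C\Delta$. Its martingale part has second moment at most $C\Delta/(Th^3)$.

For the second term, $|\Gamma_t|\le\sum_{t-\Delta\le S_i<t}|K_h'(x-J_i)|$, so $\mathbb E\Gamma_t^2\le C\Delta/h^3$. The martingale part of $Y$ therefore contributes at most $C\Delta/(Th^3)$ to the second moment. The contribution of the drift of $Y$ is bounded in absolute value by $C\Delta T^{-1}\sum_i|K_h'(x-J_i)|$. This has second moment at most $C\Delta^2(h^{-2}+T^{-1}h^{-3})$.

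Altogether,
$$\mathbb E|\hat s_h(x)-s_h(x)+Zs_h'(x)|^2\le C\Big(\frac1{Th}+\frac{\Delta^2}{h^4}\Big).$$
We sum this over $h_0,\dots,h_j$. The variable $Z$ does not depend on the bandwidth, so (2.1) gives
$$\mathbb E\max_{i\le j}|Zs'_{h_i}(x)|^2\le C\Delta(1+h_j^{2\alpha-2})\le C(\Delta+h_j^{2\alpha}).$$
This proves the second case.

(iv) *Deterministic times.* Let $\lambda:=\int s_\eta$, so that $s_\eta^{*m}\le R\lambda^{m-1}$. Suppose $\varphi$ vanishes on $(-a/2,a/2)$ and $t\le\Delta$. Conditioning on the number of large jumps and using (2.2),
$$\mathbb E\varphi(X_t)=t\,\mathbb E\int\varphi(Y_t+y)s_\eta(y)\,dy+O\big(t^2\|\varphi\|_1+t^4\|\varphi\|_\infty\big).$$
With $\varphi=K_h(x-\cdot)^2$, this and the independence of the increments give $\operatorname{Var}\hat s_h(x)\le C/(Th)$. With $\varphi=K_h(x-\cdot)$, it gives $t^{-1}\mathbb E\varphi(X_t)=\mathbb Es_h(x-Y_t)+O(t)$.

The function $s_h$ is bounded on $\mathbb R$ and has bounded $C^\alpha$ norm on $[x-r/2,x+r/2]$. Hence, for all $y$,
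$$|s_h(x-y)-s_h(x)+ys_h'(x)\mathbf 1_{\{\alpha>1\}}|\le C|y|^{\alpha\wedge2}.$$
Since $|\mathbb EY_t|+\mathbb EY_t^2\le Ct$, it follows that $|\mathbb E\hat s_h(x)-s_h(x)|\le C\Delta^{(\alpha\wedge2)/2}$, uniformly in $h$. Summing the variances over $h_0,\dots,h_j$ completes the proof. ∎

## 3. The Bandwidth Selection Problem

### 3.1. A Data-Driven Estimator and Its Rate

The approximation error in (2.1) has a known bound, whereas the error caused by the sampling mechanism does not. We therefore refine the bandwidth indefinitely, but limit the size of each correction. This is a variant of the reversed Lepski method that Liu and Gao [12] use for an unknown level of contamination.

Let $A:=(1+2^\alpha)R\|K\|_1$ and $\bar s_0(x):=\hat s_{h_0}(x)$. For $j\geq1$, let $\bar s_j(x)$ be the point of the interval
$$[\bar s_{j-1}(x)-Ah_j^\alpha,\ \bar s_{j-1}(x)+Ah_j^\alpha]\tag{3.1}$$
nearest to $\hat s_{h_j}(x)$. The estimator is $\hat s(x):=\lim_j\bar s_j(x)$.

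*Proof of Theorem 1.1(i).* We omit the argument $x\in D$. By (2.1), the point $\bar s_{j-1}+s_{h_j}-s_{h_{j-1}}$ belongs to (3.1). Hence $\bar s_j$ lies between this point and $\hat s_{h_j}$, and
$$|\bar s_j-s_{h_j}|\le\max\big\{|\bar s_{j-1}-s_{h_{j-1}}|,\ |\hat s_{h_j}-s_{h_j}|\big\}.$$
Also $|\hat s-\bar s_j|\le Ch_j^\alpha$. By induction, for every $j$,
$$|\hat s-s|\le Ch_j^\alpha+\max_{i\le j}|\hat s_{h_i}-s_{h_i}|.$$
Apply Proposition 2.2 with $h_j\ge\sqrt\Delta$ of order $\max\{T^{-1/(2\alpha+1)},\Delta^{1/p}\}$. Here $p=2$ for $\mathcal D$, $p=\alpha+2$ for $\mathcal S$, and $p=2\alpha+2$ for $\mathcal A$. ∎

### 3.2. The Three Critical Meshes

By Theorem 1.1, the continuous-record rate is attainable uniformly over $\Theta$ and the class of schemes if and only if $\Delta=O(\delta_T)$, with $\delta_T$ as follows.

| Sampling times | Estimators allowed | Critical mesh $\delta_T$ |
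|---|---|---|
| deterministic | stamp-free | $T^{-\max\{2,\alpha\}/(2\alpha+1)}$ |
| stopping times | stamp-free | $T^{-\max\{\alpha+2,\,2\alpha\}/(2\alpha+1)}$ |
| arbitrary | all, or stamp-free | $T^{-(2\alpha+2)/(2\alpha+1)}$ |

For $\alpha>1$, the mesh $1/T$ of [9] is finer than necessary in the first two rows. In the last row it is insufficient for every $\alpha$ and every estimator.

## 4. Minimax Risk under Arbitrary Sampling

The first term of the lower bounds is the continuous-record rate of [8, Section 4]. The Appendix gives a short proof for our class.

**Lemma 4.1.** *Every estimator $\check s$ based on $\{X_t\}_{t\le T}$ satisfies $\sup_\Theta\mathbb E\|\check s-s\|_D^2\ge cT^{-2\alpha/(2\alpha+1)}$.*

For the terms involving $\Delta$ we use the usual two-point bound. Suppose that the laws of the data under two pairs (process, scheme) both dominate a measure of mass $c_0$. Then, for any estimator, the two risks sum to at least
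$$c_0\|s-s'\|_D^2/2.\tag{4.1}$$

Fix $M\ge\alpha+3$. Let $q$ be the convolution of the probability density proportional to $(1+x^2)^{-M}$ with an even Schwartz probability density whose Fourier transform is supported in $[-1,1]$. Then $q$ is even and real analytic, its Fourier transform is supported in $[-1,1]$, and
$$q(x)\asymp(1+x^2)^{-M},\qquad |q^{(j)}|\le C_j\,q.$$
Put $q_V(x):=q(x)\sin(Vx)$. For all large $V$,
$$\|q_V^{(j)}\|_\infty\le C_jV^j,\qquad \|q_V\|_{C^\alpha(\mathbb R)}\le CV^\alpha,\qquad \|q_V\|_D\ge c.\tag{4.2}$$
For $0<\varepsilon\le1/4$ and $V\ge6$, consider the probability densities $q_\pm:=q\pm\varepsilon q_V$.

### 4.1. Coupling the Jumps in Pairs

Transporting $q_+$ to $q_-$ one jump at a time would make the two paths drift apart. We instead move consecutive jumps in opposite directions. That different densities can have the same convolution square is classical [7, Chapter XV]. We need, in addition, a uniform bound on the displacement.

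**Lemma 4.2.** *There is a coupling of an i.i.d. pair $(J_1^+,J_2^+)$ with density $q_+$ and an i.i.d. pair $(J_1^-,J_2^-)$ with density $q_-$ such that, almost surely,*
$$J_1^++J_2^+=J_1^-+J_2^-,\qquad |J_1^+-J_1^-|\le C_q\,\varepsilon/V.$$
*The constant $C_q$ depends only on $q$.*

*Proof.* Let $Q_z(y):=q(y)q(z-y)$. The required density of $(J_1^\pm,J_1^\pm+J_2^\pm)$ at $(y,z)$ is $f_z(y)\pm g_z(y)$, where
$$f_z(y):=Q_z(y)\big[1+\varepsilon^2\sin(Vy)\sin(V(z-y))\big],$$
$$g_z(y):=\varepsilon Q_z(y)\big[\sin(Vy)+\sin(V(z-y))\big].$$
For $|\tau|\le1$ we have $f_z+\tau g_z\ge(1-\varepsilon)^2Q_z\ge Q_z/2$.

The Fourier transform $\int e^{iuy}g_z(y)dy$ is supported in $\pm[V-2,V+2]$. In particular, $\int g_z=0$. Take a smooth $\chi$ equal to one on $[-2,2]$ and supported in $[-3,3]$. Let $k_V$ have Fourier transform $[\chi(u-V)+\chi(u+V)]/(-iu)$. Then
$$G_z(y):=\int_{-\infty}^yg_z=(k_V*g_z)(y).$$
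Integration by parts gives $|k_V(v)|\le C_nV^{-1}(1+|v|)^{-n}$ for every $n$. Since $Q_z(y-v)\le C(1+v^2)^{2M}Q_z(y)$, we obtain, for all $y$ and $z$,
$$|G_z(y)|\le C\varepsilon V^{-1}Q_z(y).\tag{4.3}$$

We now use the one-dimensional form of Moser's interpolation [13]. Draw $z$ from the density $m(z):=\int f_z$, and independently draw $U$ uniformly from $(0,1)$. Define $y_\tau$ by
$$\int_{-\infty}^{y_\tau}f_z+\tau G_z(y_\tau)=U\,m(z).$$
Then $(y_\tau,z)$ has density $f_z(y)+\tau g_z(y)$. By the implicit function theorem and (4.3),
$$\Big|\frac{dy_\tau}{d\tau}\Big|=\frac{|G_z(y_\tau)|}{(f_z+\tau g_z)(y_\tau)}\le \frac{2C\varepsilon}V.$$
Take $J_1^\pm:=y_{\pm1}$ and $J_2^\pm:=z-y_{\pm1}$. ∎

### 4.2. Forcing the Paths to Meet

**Proposition 4.3.** *Let $\sigma,\lambda,d>0$, and suppose that $C_q\varepsilon/V\le\sigma\sqrt d/4$. Let $X^\pm$ be the sum of a Brownian motion with variance $\sigma^2$ and an independent compound Poisson process with Lévy density $\lambda q_\pm$. Then $X^+$ and $X^-$ can be coupled so that:*

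*(a) almost surely, each cell $[jd,(j+1)d]$, $j\geq0$, contains a time at which $X^+=X^-$;*

*(b) $\mathbb P[X^+_{jd}=X^-_{jd}]\ge1/2$ for each $j$.*

*Proof.* Give both processes the same jump times $S_1<S_2<\cdots$. Draw the sizes of the jumps numbered $2i-1$ and $2i$ from Lemma 4.2, independently for each $i$. On each interval $[S_{2i-1},S_{2i})$, the difference of the two compound Poisson processes is a constant of absolute value at most $\sigma\sqrt d/4$. Outside these intervals it is zero. Let $\mathcal J$ be the set of $j$ whose cell is contained in one of these intervals.

Let $W^+$ be an independent standard Brownian motion. Put
$$\phi_j(t):=\frac{\sqrt{2d}}{2\pi}\sin\Big(\frac{2\pi t}d\Big)\mathbf 1_{[jd,(j+1)d]}(t),\qquad Z_j:=\int\phi_j'\,dW^+.$$
The $\phi_j'$ are orthonormal. So the $Z_j$ are i.i.d. standard normal and independent of $W^+-\sum_jZ_j\phi_j$.

With $\Phi$ the standard normal distribution function, define, almost everywhere,
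$$F(z):=\Phi^{-1}\big((\Phi(z)+\tfrac12)\bmod1\big).$$
This map preserves the standard normal law. It also moves every point by a fixed minimum amount: $|F(z)-z|\ge\sqrt{2\pi}/2$, since $\Phi'\le(2\pi)^{-1/2}$. Set
$$W^-:=W^++\sum_{j\in\mathcal J}\big(F(Z_j)-Z_j\big)\phi_j.$$
Given all jump times and sizes, $W^-$ is a standard Brownian motion. It is therefore independent of them. We use $\sigma W^\pm$ as the Brownian part of $X^\pm$.

If $j\notin\mathcal J$, then $W^+=W^-$ on cell $j$. That cell contains a point outside all the intervals $[S_{2i-1},S_{2i})$, and the paths agree there.

If $j\in\mathcal J$, then on cell $j$ the difference $X^+-X^-$ is a constant of absolute value at most $\sigma\sqrt d/4$ plus a full period of a sine wave. The amplitude of the wave is at least $\sigma\sqrt d/(2\sqrt\pi)>\sigma\sqrt d/4$, so the difference has a zero. This proves (a).

Finally, $W^+_{jd}=W^-_{jd}$, and a Poisson variable is even with probability at least $1/2$. This proves (b). ∎

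### 4.3. Consequences

*Proof of Theorem 1.2.* We may increase $M$, and so take $q$ as above. Let $V=6$ and $d=\Delta/2$. Choose $\varepsilon$ small enough for Proposition 4.3, and $\lambda$ so small that $\lambda q_+\le s$. Then $X$ has the law of $X^++X^0$ for a Lévy process $X^0$ independent of $(X^+,X^-)$. Put $X':=X^-+X^0$, whose Lévy density is $s-2\lambda\varepsilon q_V$. Every closed interval of length $\Delta$ contains a cell, so Proposition 4.3(a) applies. ∎

From now on, put
$$n:=\lceil3T/\Delta\rceil,\qquad d:=T/n\in[\Delta/4,\Delta/3].$$

*Proof of Theorem 1.1(iii).* Take $V=\Delta^{-1/(2\alpha+2)}$ and $\varepsilon=c_1V^{-\alpha}$ with $c_1\le1/4$. By (4.2), both $X^\pm$ belong to $\Theta$ if $\sigma$ and $\lambda$ are small constants. Since $\varepsilon/V=c_1\sqrt\Delta$, Proposition 4.3 applies when $c_1$ is small.

Sample both processes at $0$, at $T$, and at the first meeting time in each cell of $[0,T]$. The first meeting time exists by right continuity. This partition has mesh at most $2d\le\Delta$. With probability at least $1/2$ we have $X_T^+=X_T^-$, and then the two data sets are identical, time stamps included. By (4.1), the maximal risk is at least
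$$c\|\lambda\varepsilon q_V\|_D^2\ge c\Delta^{\alpha/(\alpha+1)}.$$
Lemma 4.1 supplies the other term. ∎

The coupling also settles the estimation of linear functionals. On deterministic partitions, (1.1) is $\sqrt T$-consistent for smooth $\varphi$ once $\Delta\sqrt T\to0$ [8, Theorem 2.3]. Under arbitrary sampling, a uniform risk of order $1/T$ requires $\Delta=O(1/T)$.

**Corollary 4.4.** *Let $\varphi\in C^1(\mathbb R)$ be nonzero and supported in $D$. For $T\ge1$ and $\Delta\le\Delta_0$, the minimax mean-square risk for $\int\varphi s$ over $\Theta$ and $\mathcal A_\Delta$ is of order $T^{-1}+\Delta$, with constants depending also on $\varphi$. The statistic (1.1) attains this order.*

*Proof.* Steps (i) and (ii) in the proof of Proposition 2.2, with $\varphi$ in place of $K_h(x-\cdot)$, give the upper bound.

The function $V\mapsto\int\varphi q_V$ is entire and not identically zero. Fix $V\ge6$ at which it does not vanish, and repeat the preceding proof with $\varepsilon=c\sqrt\Delta$. This gives the lower bound $c\Delta$.

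For the bound $c/T$, compare the compound Poisson processes with Lévy densities $\lambda q$ and $\lambda q+cT^{-1/2}u$, where $u$ is smooth, supported in $D$, and $\int u\varphi\ne0$. Their path laws have bounded Kullback–Leibler divergence. ∎

## 5. Minimax Risk without Time Stamps

We prove Theorem 1.1(ii) for $\mathcal S$ and $\mathcal D$. In view of Lemma 4.1, only the terms in $\Delta$ remain.

### 5.1. Two Tools

Our schemes take place on the grid $d\mathbb N$. The $k$-th gap is $L_kd$ with $L_k\in\{1,2,3\}$, and the pairs $(L_k,\xi_k)$ are i.i.d. The partition consists of $T$ and the resulting times before $T$. Matching the law of $\xi_k$ is not enough, because the number $N$ of observations also carries information. The next lemma, proved in the Appendix, deals with this.

**Lemma 5.1.** *Consider two such models with the same law of $\xi_1$ and the same value of $\mathbb EL_1$. Suppose that in both, $\mathbb P[L_1=l,\ \xi_1=0]\ge c_0>0$ for $l=1,2$. Then, for $n\ge n_0(c_0)$, the two laws of the stamp-free data dominate a common measure of mass at least $c(c_0)>0$.*

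The second tool is a family of convolution algebras of the type studied in [4]. Put
$$\rho(x):=d^{-1/2}q(x/\sqrt d),\qquad w:=\rho+d\,q.$$
Splitting the convolution integrals at $|y|=|x|/2$ gives $q*q\le Cq$, $\rho*\rho\le C\rho$ and $\rho*q\le Cq$. So there is $C_*\ge2$, independent of $d$, with $v*v\le C_*v$ for each $v\in\{q,\rho,w\}$.

Let $\delta_0$ be the unit mass at zero. Let $\mathfrak B_v$ consist of the signed measures $\mu=t\delta_0+f(x)dx$ for which
$$\|\mu\|_v:=|t|+C_*\operatorname{ess\,sup}|f|/v<\infty.$$
This is a commutative Banach algebra under convolution, and its norm dominates the total variation norm. Analytic functions of small elements are defined by their power series.

We have $|\rho^{(j)}|\le Cd^{-j/2}\rho$, and $\rho(x)\le Cd^{M-1/2}$ for $|x|\ge\eta$. As $M\ge\alpha+3$,
$$d^{-1}|(\rho*\mu)^{(j)}(x)|\le Cd\,\|\mu\|_\rho,\qquad |x|\ge\eta,\quad j\le\ell+1.\tag{5.1}$$

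Let $\kappa>0$ be a small constant. Suppose $z\in\mathfrak B_w$ has total mass zero, first moment zero, a nonnegative density part, and $\|z\|_w\le C\kappa$. Let $s_z$ be the density part divided by $d$. The compound Poisson process with Lévy density $s_z$ has law $e^z$ at time $d$. It satisfies the first two conditions of (1.2), because
$$s_z\le C\kappa(\rho/d+q),\qquad \int x^2\rho/d=\int x^2q,\qquad \gamma=-\int_{|x|>1}xs_z.$$
For such $z$, only the Hölder condition needs checking. Our basic example is
$$z_0:=\kappa\big(w-(1+d)\delta_0\big),\qquad s_{z_0}=\kappa(q+\rho/d),$$
which defines a process in $\Theta$ by (5.1). We take $\kappa$ so small that $\|z_0\|_w\le1/4$.

### 5.2. Stopping Times

The next lemma says that multiplying the characteristic exponent by a suitable factor close to one can be hidden by a stopping rule. The factorization (5.2) is a two-step case of the potential identity behind Skorokhod embeddings [16].

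**Lemma 5.2.** *There is $\varepsilon_0>0$, independent of $d$, with the following property. Let $\Lambda\in\mathfrak B_w$ have total mass one and $\|\Lambda-\delta_0\|_w\le\varepsilon_0$. Then the processes defined by $z_0$ and $z':=z_0*\Lambda$ admit schemes in $\mathcal S_\Delta$ that satisfy the hypotheses of Lemma 5.1, with $c_0$ independent of $d$.*

*Proof.* The measure $z'$ has mass and first moment zero, and its density is nonnegative if $\varepsilon_0$ is small. Put $p:=e^{z_0}$, $p':=e^{z'}$ and $g:=p/2$. Let $E(z):=\sum_{j\ge0}z^{*j}/(j+1)!$. This is invertible for $\|z\|_w\le1/2$, and $e^z-\delta_0=z*E(z)$. Define
$$g':=(\delta_0+g)*E(z_0)*E(z')^{-1}*\Lambda^{-1}-\delta_0.$$
Then $g'(\mathbb R)=g(\mathbb R)=1/2$, and
$$(\delta_0+g')*(\delta_0-p')=(\delta_0+g)*(\delta_0-p).\tag{5.2}$$
Moreover $\|g'-g\|_w+\|p'-p\|_w\le C\varepsilon_0$, while $p\ge e^{-2\kappa}(\delta_0+\kappa w)$. For small $\varepsilon_0$ it follows that $p'/4\le g'\le3p'/4$.

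Sample the second process as follows. After an observation, wait for a time $d$ and let $\zeta$ be the increment. With probability $(dg'/dp')(\zeta)$, wait for another $d$ and then observe. Otherwise observe at once. These are stopping times when independent uniform variables are revealed at the grid points.

The increment has sub-probability law $p'-g'$ on $\{L=1\}$ and $g'*p'$ on $\{L=2\}$. Sample the first process in the same way, using $g$ and $p$. By (5.2), the two increment laws coincide. Both mean gaps are $3d/2$. All four sub-probability laws have atoms at zero that are bounded below. ∎

*Proof of Theorem 1.1(ii) for $\mathcal S$.* We apply Lemmas 5.2 and 5.1 and the bound (4.1) to two choices of $\Lambda$. In both, $\varepsilon$ is a small constant.

(i) Let $V=d^{-1/(\alpha+2)}$ and $\Lambda=\delta_0+\varepsilon d\,q_V$, so that $\|\Lambda-\delta_0\|_w\le C_*\varepsilon$. The Fourier transforms of $q$ and $q_V$ have disjoint supports, so $q*q_V=0$. Therefore
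$$s_{z'}-s_{z_0}=\varepsilon\kappa\big(\rho*q_V-q_V-d\,q_V\big).$$
Since $\rho$ is even, Taylor's formula shows that the $j$-th derivative of the bracket is $O(dV^{j+2})=O(V^{j-\alpha})$. By interpolation its $C^\alpha$ norm is bounded, so the second process is in $\Theta$.

With $m_2:=\int x^2q$, the bracket equals
$$-\tfrac12m_2\,dV^2q_V+O(dV+d^2V^4).$$
As $dV^2=V^{-\alpha}$ and $V$ is large, (4.2) gives $\|s_{z'}-s_{z_0}\|_D^2\ge cd^{2\alpha/(\alpha+2)}$.

(ii) Let $\Lambda=(1-\varepsilon)\delta_0+\varepsilon\rho(\cdot-\sqrt d)$, so that $\|\Lambda-\delta_0\|_w\le\|\Lambda-\delta_0\|_\rho\le C\varepsilon$. Then
$$s_{z'}=\kappa\,q*\Lambda+\kappa d^{-1}\big[\rho*\Lambda-(1+d)\varepsilon\rho(\cdot-\sqrt d)\big].$$
Estimate (5.1) also holds for this translate of $\rho$. So on $D_0$ the last term and its first $\ell+1$ derivatives are $O(d)$. The second process is therefore in $\Theta$, and
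$$s_{z'}-s_{z_0}=-\kappa\varepsilon\sqrt d\,q'+O(d)\quad\text{on }D,$$
where $q'$ is the derivative of $q$. It does not vanish identically on $D$, by analyticity. Hence $\|s_{z'}-s_{z_0}\|_D^2\ge cd$. ∎

### 5.3. Deterministic Times

*Proof of Theorem 1.1(ii) for $\mathcal D$.* The supremum of the risk over deterministic partitions dominates the risk under any random partition independent of $X$. We may therefore use i.i.d. gaps independent of the process.

Let $L$ be uniform on $\{1,2,3\}$, and let $\tilde L$ take these values with probabilities $1/4,1/2,1/4$. Both have mean two. The equation
$$\mathbb Ee^{f(\zeta)\tilde L}=\mathbb Ee^{\zeta L},\qquad f(0)=0,$$
defines an analytic function near zero with real coefficients, and
$$f(\zeta)=\zeta+\zeta^2/24+O(\zeta^3).$$
The same identity holds for small elements of our algebras. Consequently, whenever $z$ and $f(z)$ both define processes, the first sampled with gaps $Ld$ and the second sampled with gaps $\tilde Ld$ have the same increment law. The atoms at zero are bounded below, so Lemma 5.1 applies. Note that $f(z)$ has mass and first moment zero if $z$ does.

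We use repeatedly that, for small elements $z,y$ of a commutative Banach algebra,
$$f(z+y)=f(z)+y*\mu,\qquad\|\mu\|\le C.\tag{5.3}$$

(i) *The bound $cd^2$.* Take $z=\kappa d(q-\delta_0)$. Expansion in $\mathfrak B_q$ gives
$$s_{f(z)}=\kappa q+\frac{\kappa^2d}{24}(q*q-2q)+O(d^2)\,q,$$
which is nonnegative. By (5.3), $s_{f(z)}=\kappa q*\mu$ with $\mu$ of bounded total variation. So both processes are in $\Theta$. The analytic function $q*q-2q$ has integral $-1$, and hence does not vanish identically on $D$. Thus $\|s_{f(z)}-s_z\|_D^2\ge cd^2$.

(ii) *The bound $cd^\alpha$.* Let
$$V=2/\sqrt d,\qquad y=\kappa d^{1+\alpha/2}q_V,\qquad z_1=z_0+y,\qquad \lambda=\kappa(1+d).$$
The Fourier transform of $y$ vanishes on the support of that of $w$. Hence $w*y=0$, and $y$ has mass and first moment zero. For $i=0,1$, the density of $z_i$ is at least $\kappa w/2$, and $\|f(z_i)-z_i\|_w\le C\kappa^2$. So $f(z_i)$ has a nonnegative density when $\kappa$ is small.

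Apply (5.3) first in $\mathfrak B_\rho$ and then in the algebra of finite measures. This gives
$$f(z_0)=f(-\lambda)\delta_0+\kappa\rho*\mu_1+\kappa d\,q*\mu_2,$$
where $\|\mu_1\|_\rho\le C$ and $\mu_2$ has bounded total variation. Next, expand $f$ about $-\lambda$ and use $w*y=0$ to obtain
$$f(z_1)=f(z_0)+y*\mu_3,\qquad \mu_3=f'(-\lambda)\delta_0+O(d)\ \text{ in total variation}.$$
By (4.2), $\|y/d\|_{C^\alpha(\mathbb R)}\le C\kappa$. Together with (5.1), these formulas show that $z_0,z_1,f(z_0),f(z_1)$ all define processes in $\Theta$. Finally,
$$(s_{f(z_1)}-s_{z_1})-(s_{f(z_0)}-s_{z_0})=\kappa d^{\alpha/2}\big[(f'(-\lambda)-1)q_V+O(d)\big],$$
and $|f'(-\lambda)-1|\ge c\kappa$. By (4.2), $\|s_{f(z_i)}-s_{z_i}\|_D^2\ge cd^\alpha$ for at least one $i$.

Applying (4.1) in both cases completes the proof of Theorem 1.1. ∎

## 6. An Example: Jumps with Gaussian Tails

The jumps in Theorem 1.2 may have any prescribed number of finite moments, but they have no exponential moment. Some restriction on the tails is to be expected on an infinite horizon. By Bártfai's theorem [2], a random walk with exponential moments, observed with errors $o(\log n)$, determines its step law.

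Light tails do not, however, remove the obstruction on polynomially long horizons. We show this for perturbations of a diffusion with normal jumps.

**Proposition 6.1.** *Let $\Theta_G\subset\Theta$ consist of the processes with $\sigma>0$ and $s(x)\le Re^{-x^2/2}$. If $\Delta\le\Delta_0$ and $1\le T\le\exp(\Delta^{-1/(\alpha+1)}/4)$, then every estimator satisfies*
$$\sup_{X\in\Theta_G,\ \pi\in\mathcal A_\Delta}\mathbb E\|\check s-s\|_D^2\ge c\Delta^{\alpha/(\alpha+1)}.$$

*Proof.* Repeat Section 4 with $q$ the standard normal density, for which (4.2) still holds. With $v:=y-z/2$,
$$Q_z(y)=\frac{e^{-z^2/4}e^{-v^2}}{2\pi},\qquad g_z(y)=2\varepsilon Q_z(y)\sin(Vz/2)\cos(Vv).$$
Replace $\cos(Vv)$ by $\cos(Vv)-e^{-V^2/4}$. This makes $\int g_z=0$ and preserves the bound $f_z+\tau g_z\ge Q_z/2$. It changes each law of a pair of jumps by at most $\varepsilon e^{-V^2/4}$ in total variation.

For $v\le0$, the second mean value theorem gives
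$$\Big|\int_{-\infty}^ve^{-u^2}\big(\cos(Vu)-e^{-V^2/4}\big)du\Big|\le\frac3Ve^{-v^2}.$$
The same holds for $v\geq0$, since the integrand is even and has integral zero. So (4.3) holds for the modified laws. The original pairs can therefore be coupled as in Lemma 4.2 outside an event of probability at most $e^{-V^2/4}/2$.

Choose $V$, $\varepsilon$, $\sigma$ and $\lambda\le1/2$ as in the proof of Theorem 1.1(iii). Then $T\le e^{V^2/4}$. The probability that the coupling fails for some pair begun before $T$ is at most $\lambda Te^{-V^2/4}/2\le1/4$. On that event use the regular grid, and otherwise use the meeting times. The data coincide with probability at least $1/4$, and (4.1) applies. ∎

## Appendix A: Technical Proofs

*Proof of Lemma 2.1.* The first four cumulants of $Y_t$ are $O(t)$, uniformly over $\Theta$. Doob's inequality gives the first bound in (2.2).

Since the jumps of $Y$ are bounded by $\eta$, we have $\log\mathbb Ee^{\pm vY_1}\le Ce^{v\eta}$ for $v\ge0$. Apply the maximal inequality to the two exponential martingales with $v=\eta^{-1}\log(1/t)$. This gives the second bound.

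Every sampling interval lies in one of the windows $I_j:=(j\Delta,(j+2)\Delta]$ with $0\le j<T/\Delta$. Let $m_j$ be the number of large jumps in $I_j$. Starting from $j\Delta$, mark the successive times at which $Y$ has moved by at least $a/4$ since the previous mark. Let $n_j$ be the number of marks in $I_j$.

Any interval $(u,v]\subset I_j$ with $|Y_v-Y_u|\ge a/2$ contains a mark. Hence, whatever the scheme,
$$B\le\sum_jB_j,\qquad B_j:=n_j+m_j(m_j-1).$$
The strong Markov property and (2.2) give $\mathbb P[n_j\ge k]\le(C\Delta^2)^k$. As $m_j$ is Poisson with mean $O(\Delta)$, we get $\mathbb EB_j\le\mathbb EB_j^2\le C\Delta^2$. The variables $B_i$ and $B_j$ are independent for $|i-j|\ge2$, and the claim follows. ∎

*Proof of Lemma 4.1.* Let $u\ge0$ be smooth, nonzero and supported in $(0,1)$. Put $m:=\lceil T^{1/(2\alpha+1)}\rceil$. For $\iota\in\{0,1\}^m$, consider the compound Poisson process with Lévy density
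$$s_\iota(x):=\kappa q(x)+c_1m^{-\alpha}\sum_{j=0}^{m-1}\iota_j\,u\Big(m\frac{x-a}{b-a}-j\Big).$$
These processes belong to $\Theta$ for small $\kappa$ and $c_1$.

If $\iota$ and $\iota'$ differ in one coordinate, then $\|s_\iota-s_{\iota'}\|_D^2\asymp m^{-2\alpha-1}$. The Kullback–Leibler divergence of the path laws is at most $T\int(s_\iota-s_{\iota'})^2/s_{\iota'}$, which is at most one for small $c_1$. Assouad's lemma [19, Theorem 2.12] gives the lower bound $cm^{-2\alpha}$. ∎

*Proof of Lemma 5.1.* We construct both models on one space, independently for each $k$. With probability $2c_0$, call $k$ *free*, set $\xi_k=0$, and choose $L_k=L_k'$ from $\{1,2\}$ by a fair coin. Otherwise use the residual laws. They have the same $\xi$-marginal, so we can draw $(\xi_k,L_k,L_k')$ with a common $\xi_k$. Let $\mathcal G$ be generated by everything except the fair coins.

Put $\Sigma_m:=L_1+\dots+L_m$, and define $\Sigma_m'$ likewise. Given $\mathcal G$, each is an integer plus a symmetric binomial variable. The number of trials is the number $F_m$ of free indices up to $m$. Each of the two conditional means has expectation $m\,\mathbb EL_1$ and variance at most $m$.

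Let $n/\mathbb EL_1\le m\le n/\mathbb EL_1+\sqrt n$, with $n$ large. By Chebyshev's inequality, with probability at least $1/2$, both conditional means are within $7\sqrt n$ of $n$ and $F_m\ge c_0m$. On this event, the de Moivre–Laplace local limit theorem gives
$$P_m:=\min\big\{\mathbb P[\Sigma_m=n\mid\mathcal G],\ \mathbb P[\Sigma'_m=n\mid\mathcal G]\big\}\ge c/\sqrt n.$$

On $\{\Sigma_m=n\}$, the stamp-free data of the first model are exactly $(\xi_1,\dots,\xi_m)$. The same is true of the second model on $\{\Sigma'_m=n\}$. Both data laws therefore dominate the measure
$$A\mapsto\sum_m\mathbb E\big[P_m\mathbf 1_A(\xi_1,\dots,\xi_m)\big].$$
There are at least $\sqrt n-1$ values of $m$ in the range above, so the mass of this measure is bounded below. ∎

## References

[1] Aït-Sahalia, Y. and Mykland, P. A. (2003). The effects of random and discrete sampling when estimating continuous-time diffusions. *Econometrica* **71** 483–549.

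[2] Bártfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* **1** 161–168.

[3] Belomestny, D. (2011). Statistical inference for time-changed Lévy processes via composite characteristic function estimation. *Ann. Statist.* **39** 2205–2242.

[4] Chover, J., Ney, P. and Wainger, S. (1973). Functions of probability measures. *J. Analyse Math.* **26** 255–302.

[5] Comte, F. and Genon-Catalot, V. (2011). Estimation for Lévy processes from high frequency data within a long time interval. *Ann. Statist.* **39** 803–837.

[6] Duval, C. and Mariucci, E. (2021). Spectral-free estimation of Lévy densities in high-frequency regime. *Bernoulli* **27** 2649–2674.

[7] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications, Vol. II*, 2nd ed. Wiley, New York.

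[8] Figueroa-López, J. E. (2009). Nonparametric estimation for Lévy models based on discrete-sampling. *IMS Lecture Notes–Monograph Series* **57** 117–146.

[9] Figueroa-López, J. E. (2011). Sieve-based confidence intervals and bands for Lévy densities. *Bernoulli* **17** 643–670.

[10] Kappus, J. (2015). Nonparametric estimation for irregularly sampled Lévy processes. arXiv:1511.05780.

[11] Li, Y., Mykland, P. A., Renault, E., Zhang, L. and Zheng, X. (2014). Realized volatility when sampling times are possibly endogenous. *Econometric Theory* **30** 580–605.

[12] Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. *Electron. J. Stat.* **13** 3613–3653.

[13] Moser, J. (1965). On the volume elements on a manifold. *Trans. Amer. Math. Soc.* **120** 286–294.

[14] Neumann, M. H. and Reiß, M. (2009). Nonparametric estimation for Lévy processes from low-frequency observations. *Bernoulli* **15** 223–248.

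[15] Rosenbaum, M. and Tankov, P. (2010). Asymptotic results and statistical procedures for time-changed Lévy processes sampled at hitting times. arXiv:1007.1414.

[16] Rost, H. (1971). The stopping distributions of a Markov process. *Invent. Math.* **14** 1–16.

[17] Rüschendorf, L. and Woerner, J. (2002). Expansion of transition distributions of Lévy processes in small time. *Bernoulli* **8** 81–96.

[18] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press.

[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[20] Ueltzhöfer, F. A. J. and Klüppelberg, C. (2011). An oracle inequality for penalised projection estimation of Lévy densities from high-frequency observations. *J. Nonparametr. Stat.* **23** 967–989.
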